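# The price of hidden labels for exact breakpoint recovery in a mixture of segmentations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of segmentations, curves of length $d$ come from $K$ clusters, each with its own breakpoints. We ask how many unlabeled curves are needed to recover the segmentation of every cluster exactly. For bounded numbers of clusters and breakpoints, we determine this number up to a constant factor, as a function of $d$, the size of the jumps, the length of the segments and the separation of the clusters. Finding the dates of the breakpoints has a cost whose order does not depend on $K$. Attributing them to the clusters brings in three exponents: $2K-1$, $K-1$ and $\lfloor\log_2K\rfloor$. A two-step estimator attains the bound without classifying any curve, and maximum likelihood attains it up to a logarithm.

## 1. Introduction

A population of curves, such as the electricity consumption of many customers, may contain several groups that change regime at different dates. Brault, Devijver and Laclau (2023) describe such data by a mixture of segmentations. They prove that the maximum likelihood estimator is consistent when the number $n$ of curves and their length $d$ grow with $\log(n)/d\to0$. In that regime the likelihood concentrates on the true partition of the curves, so each cluster can be segmented as if the labels were known.

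Their simulations also explore weak signals, for which the labels are uncertain. There, segmenting the pooled curves sometimes locates the breakpoints better than the mixture does. The two methods, however, solve different problems. Pooling lists the dates at which some cluster changes, whereas the mixture must also say which dates belong together.

For example, suppose that one cluster breaks at $\{a,b\}$ and another at $\{a+1,b+1\}$. Clusters breaking at $\{a+1,b\}$ and $\{a,b+1\}$ give the same list of dates and can give the same mean curve. This raises the question studied here: *how many unlabeled curves are needed to recover the segmentation of every cluster, and how does this compare with recovering the list of dates?*

**Clustering and segmentation.** Algorithms for the joint problem go back to Hébrail et al. (2010) and Chamroukhi (2016). The guarantees of Okui and Wang (2021) for panels with group-specific breaks, like those of Brault, Devijver and Laclau (2023), rest on consistent classification. For a single signal, optimal detection and localization rates are given by Verzelen et al. (2023). Bai (2010) and Wang and Samworth (2018) locate breaks shared by many series, where no attribution is needed. We know of no minimax result for the attribution of breakpoints to latent clusters.

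**Gaussian mixtures without classification.** For $K$ centers in a bounded ball, the optimal Wasserstein error is $(d/n)^{1/4}+n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). Moving a jump of size $\delta$ by one time step moves a center by $\delta$. This general theory therefore reaches the precision we need only when
$$n\gtrsim d\delta^{-4}+\delta^{-(4K-2)}.\tag{1}$$
Gassiat and Naulet (2026) obtain the sharp exponent $4K-4$ for counting separated components. Mazumdar and Pal (2022) recover the supports of sparse centers, with upper bounds logarithmic in $d$ and polynomial in $1/\delta$. Each of these results involves a single scale of signal. A segmentation has several, because a level is observed along a whole segment while an exact date is decided by one coordinate.

**Contributions and organization of the paper.** Suppose that jumps are at least $\delta\le1$, that segments have length at least $m$, and that any two clusters differ by at least $\delta$ at $t$ time points or more, where $0\le t\le m$. Put $\bar t=\max(t,1)$ and
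$$A=\max\Big(1,\frac1{m\delta^2}\Big),\qquad B=\max\Big(1,\frac1{\bar t\delta^2}\Big),\qquad \kappa=\lfloor\log_2K\rfloor .$$
We prove that the minimax number of curves needed to list the dates is of order
$$N_0=\frac{A}{\delta^2}\Big(1+\frac{\log(d/m)}m\Big).$$
The number needed to recover the segmentations is of order $N_0+\Lambda$, where
$$\Lambda=A^{2K-1}+\frac{A^{K-1}}{\delta^2}+\frac{B^{\kappa}}{\delta^2}.$$
In particular, when segments are long, the exponent $4K-2$ in (1) drops to $2\lfloor\log_2(2K)\rfloor$ without any separation assumption, and this exponent is optimal.

Section 2 presents the model and a quantitative identifiability theorem, which is the main step. Section 3 builds the estimators and Section 4 shows their optimality. Section 5 concludes. The proofs are in the Appendix.

## 2. The model and its identifiability

**Notations.** The integers $K\ge2$, $L\ge1$ and the number $c\in(0,1]$ are fixed. The letter $C$ denotes positive constants depending only on $(K,L,c)$, and $\asymp$ is equality up to such constants. The parameters $0<\delta\le1$, $3\le m\le d$ and $0\le t\le m$ are free, with $m,d,t$ integers. Note that $1\le A\le B\le\delta^{-2}$. The Euclidean norm is $\|\cdot\|$. The *segmentation* of a curve $\theta\in\mathbb R^d$ is its set of breakpoints $T(\theta)=\{j:\theta_{j+1}\ne\theta_j\}$.

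### 2.1. A mixture of segmentations with weak jumps

As in the consistency theorem of Brault, Devijver and Laclau (2023), curves are univariate and the noise has unit variance. We observe
$$Y_i=\theta^{z_i}+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,I_d),\qquad \mathbb P(z_i=k)=\pi_k,\qquad 1\le i\le n,$$
where all labels and noises are independent. Let $G$ be the law of $\theta^{z_i}$ and $P_G$ that of $Y_i$. The class $\mathcal G_t$ consists of the laws $G$ with at most $K$ atoms that satisfy the following assumptions.

- **(A.1)** Each atom has at most $L$ breakpoints, and each of its segments has at least $m$ points.
- **(A.2)** Each jump of an atom has absolute value at least $\delta$.
- **(A.3)** Each atom has weight at least $c$.
- **(A.4)** For distinct atoms $\theta,\theta'$, at least $t$ indices $j$ satisfy $|\theta_j-\theta'_j|\ge\delta$.

Assumption (A.4) is void for $t=0$. Taking $m$ and $t$ proportional to $d$ gives a quantitative version of the setting of Brault, Devijver and Laclau (2023). The levels need not be bounded, and the numbers of clusters and breakpoints are only bounded above.

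The two targets are the set of segmentations and the pooled list of dates:
$$\mathbf T(G)=\{T(\theta):\theta\text{ an atom of }G\},\qquad U(G)=\bigcup_{T\in\mathbf T(G)}T .$$

### 2.2. Quantitative identifiability

**Definition 1 (Matched mixtures).** Two curves are *partners* if they have the same segmentation and are at distance less than $\delta/2$ in the supremum norm. Two laws $G,G'$ are *matched* if every atom of either one has a partner among the atoms of the other.

Matched laws satisfy $\mathbf T(G)=\mathbf T(G')$. We compare laws through their characteristic functions near the origin:
$$D(G,G')=\sup_{\|u\|\le4K}\Big|\int e^{\mathrm i\langle u,\theta\rangle}\,d(G-G')(\theta)\Big| .$$

**Theorem 1 (Identifiability).** *If $G\in\mathcal G_t$ and $G'\in\mathcal G_0$ are not matched, then*
$$D(G,G')\ge\frac1{C\sqrt\Lambda}\qquad\text{and}\qquad \mathrm{TV}(P_G,P_{G'})\ge\frac1{C\sqrt\Lambda}.$$

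**Sketch of proof.** We build a test function by interpolation on the at most $2K$ atoms of the two laws. This general approach is that of Wu and Yang (2020) and Gassiat and Naulet (2026). The difficulty here is that the available factors have different costs. Reading a level costs $\sqrt A$, locating a jump to within $\bar t$ costs $\sqrt B$, and reading its exact date costs $1/\delta$.

A curve cannot break at two nearby dates. So of two such dates, one is used by at most half of the atoms, and the increment at that date vanishes on all the others. This allows each expensive factor to halve the number of atoms that remain to be interpolated. The separation of $G$ ensures that one factor of cost $1/\delta$ is enough. The full proof is in Appendix A.

## 3. Estimation

We first estimate $U(G)$ and then fit a mixture whose breakpoints lie in this set. A two-step scheme of this kind is discussed for sparse means by Mazumdar and Pal (2022). Our estimators use $K,L,c,m,\delta$, but not $t$.

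### 3.1. Pooling the breakpoints

Jumps of different clusters may cancel in the average curve. We therefore orient each curve by a sign computed from separate observations. Wang and Samworth (2018) similarly learn a projection direction from part of the data.

Let $h=\lfloor m/3\rfloor$. For $m\le j\le d-m$, put
$$R_{ijv}=Y_{i,j+v}-Y_{i,j+1-v},\qquad \sigma_{ij}=\operatorname{sign}\sum_{v=h+1}^{2h}R_{ijv},\qquad S_j=\min_{1\le r\le h}\frac1{nr}\sum_{i=1}^n\sigma_{ij}\sum_{v=1}^rR_{ijv}.$$
With $\zeta=c\delta/(10\sqrt A)$, define $\widehat U=\{j:S_j>\zeta/2\}$. This takes $O(ndm)$ operations.

**Proposition 1 (Pooled breakpoints).** *If $G\in\mathcal G_0$ and $n\ge CN_0$, then $\widehat U=U(G)$ with probability at least $7/8$.*

### 3.2. Attributing the breakpoints

Let $\widehat V=\{\theta\in\mathbb R^d:T(\theta)\subset\widehat U\}$, a linear space of dimension $|\widehat U|+1$. Among the laws $G'\in\mathcal G_0$ supported in $\widehat V$, let $\widehat G$ minimize, up to an error $n^{-1/2}$, the criterion
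$$\sup_{u\in\widehat V,\ \|u\|\le4K}\Big|\int e^{\mathrm i\langle u,\theta\rangle}dG'(\theta)-\frac{e^{\|u\|^2/2}}n\sum_{i=1}^ne^{\mathrm i\langle u,Y_i\rangle}\Big|.\tag{2}$$
A measurable choice is obtained by searching a countable dense set of parameters.

**Theorem 2 (Exact recovery).** *If $G\in\mathcal G_t$ and $n\ge C(N_0+\Lambda)$, then $\widehat G$ and $G$ are matched with probability at least $3/4$. On this event, $\mathbf T(\widehat G)=\mathbf T(G)$.*

A majority vote over independent subsamples reduces the probability of missing $\mathbf T(G)$ to $\alpha$, at the cost of a factor of order $\log(1/\alpha)$ in $n$.

### 3.3. Maximum likelihood estimation

When the levels are bounded, Theorem 1 also gives a guarantee for the likelihood.

**Proposition 2 (Maximum likelihood).** *Let $M_0\ge1$, and let $G\in\mathcal G_t$ have its atoms in $[-M_0,M_0]^d$. Let $\widetilde G$ maximize the likelihood over the laws of $\mathcal G_0$ with atoms in this cube. Then*
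$$\mathbb P\big(\widetilde G\text{ and }G\text{ are not matched}\big)\le(ndM_0)^C\exp\Big(-\frac n{C\Lambda}\Big).$$

Thus $n\ge C\Lambda\log(ndM_0)$ suffices. The condition $\log(n)/d\to0$ is not needed, and $d$ may stay fixed.

## 4. Optimality

Let $n^\star_{\mathbf T}$ be the smallest $n$ for which some estimator equals $\mathbf T(G)$ with probability at least $3/4$ under every $G\in\mathcal G_t$. Define $n^\star_U$ in the same way for $U(G)$.

**Theorem 3 (Minimax number of curves).** *Assume that $L\ge\kappa+1$, $c\le4^{1-K}$ and $d\ge(2L+1)m$. Then*
$$n_U^\star\asymp N_0\qquad\text{and}\qquad n^\star_{\mathbf T}\asymp N_0+A^{2K-1}+\frac{A^{K-1}}{\delta^2}+\frac{B^\kappa}{\delta^2}.$$
*Both orders are unchanged if the estimator is told the number of clusters and their numbers of breakpoints.*

**Sketch of proof.** The upper bounds are Proposition 1 and Theorem 2. For the lower bounds, each term of $\Lambda$ is the cost of one decision.

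- The term $A^{2K-1}$ is the cost of deciding whether a cluster breaks at a date where the others do.
- The term $A^{K-1}/\delta^2$ is the cost of assigning two adjacent dates to clusters that otherwise differ only in one level.
- The term $B^\kappa/\delta^2$ is the cost of deciding how dates are combined across $\kappa+1$ places, as in the example of the introduction.

The constructions are in Appendix C.

**Corollary 1 (Segments proportional to $d$).** *Under the assumptions of Theorem 3, let $m=\lfloor\tau d\rfloor$ for a fixed $\tau>0$, and allow constants to depend on $\tau$. Then*
$$n^\star_{\mathbf T}\asymp\begin{cases}\delta^{-2}+\delta^{-2}(d\delta^2)^{-(K-1)}+(d\delta^2)^{-(2K-1)}&\text{if }t=m,\\[2pt] \delta^{-2\lfloor\log_2(2K)\rfloor}+(d\delta^2)^{-(2K-1)}&\text{if }t=0.\end{cases}$$

For $t=m$ and large $n$, solving for $\delta$ gives the smallest jumps that permit exact recovery.

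| Number of curves | Order of the smallest $\delta^2$ |
|---|---|
| $n\le d$ | $n^{-1}$ |
| $d\le n\le d^{(2K-1)/(K-1)}$ | $n^{-1/K}\,d^{-(K-1)/K}$ |
| $n\ge d^{(2K-1)/(K-1)}$ | $n^{-1/(2K-1)}\,d^{-1}$ |

With known labels, one averages each cluster and obtains the classical order $1/n$. Hiding the labels therefore costs only a constant factor exactly when $n=O(d)$.

When $n/d\to\infty$, the threshold satisfies $d\delta^2\to0$. The class then contains mixtures whose centers are at distance $o(1)$ from each other. A curve carries asymptotically no information on its label, yet every segmentation is recovered.

## 5. Conclusion

Listing the breakpoints of a mixture and attributing them to clusters have different minimax costs, and we have determined both. Long segments make the levels cheap to learn. They do not remove the difficulty of deciding which dates go together, which is governed by the separation of the clusters through the exponent $\lfloor\log_2K\rfloor$.

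Some extensions remain open. We have not tracked the dependence of the constants on $K$, $L$ and $c$. For $L\le\kappa$ the upper bounds hold, but we do not claim that they are sharp. Unknown variances are not covered. Finally, (2) is a nonconvex problem in bounded dimension, and we do not know whether the EM algorithm reaches the same thresholds.

## Appendix A. Identifiability

### A.1. Notations and first results

Fix $G\in\mathcal G_t$ and $G'\in\mathcal G_0$, and let $X$ be the set of their atoms, so that $|X|\le2K$. The set $W=U(G)\cup U(G')$ has at most $M=2KL$ elements.

Cut $W$ between any two consecutive elements at distance at least $m/M$. The pieces $Z_1<\dots<Z_q$ are called *zones*. Cutting instead at distances at least $\bar t/M$ gives pieces called *cells*. Since $\bar t\le m$, each zone is a union of cells. A zone has diameter less than $m$, so a curve of $X$ has at most one breakpoint in each zone. The *pattern* $\omega(\theta)$ is the set of cells that meet $T(\theta)$.

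Set $\max Z_0=0$ and $\min Z_{q+1}=d$. For $0\le l\le q$, each $\theta\in X$ is constant on $\{\max Z_l+1,\dots,\min Z_{l+1}\}$, an interval of length at least $m/M$. Let $\mu_l(\theta)$ be its value there, and write $\mu=(\mu_0,\dots,\mu_q)$ and $\nabla_l\mu=\mu_l-\mu_{l-1}$. Then $\nabla_l\mu(\theta)$ is the jump of $\theta$ in $Z_l$, and is zero if there is none.

**Lemma 1 (Patterns and levels).**

1. *If $\theta,\theta'\in X$ have the same segmentation, then $\|\theta-\theta'\|_\infty=\|\mu(\theta)-\mu(\theta')\|_\infty$.*
2. *If $t\ge1$, distinct atoms of $G$ with the same pattern satisfy $\|\mu(\theta)-\mu(\theta')\|_\infty\ge\delta$.*
3. *If $t=0$, the pattern determines the segmentation.*

*Proof.* We have $\theta_j=\mu_l(\theta)$, where $Z_l$ is the last zone in which $\theta$ has a breakpoint smaller than $j$, and $l=0$ if there is none. This gives (1).

The index $l$ depends only on $j$ and $\omega(\theta)$, unless $\min E<j\le\max E$ for some cell $E$. The diameters of the cells sum to less than $\bar t$, so there are fewer than $\bar t$ exceptional times. Assumption (A.4) now gives (2). For $t=0$ the cells are singletons, which gives (3). ∎

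Our test functions are built from
$$\varphi(x)=1-\int_0^1e^{\mathrm isx}ds .$$
This function and each of its derivatives are bounded on $\mathbb R$. Moreover $\varphi(0)=0$, $\varphi'(0)\neq0$ and $\operatorname{Re}\varphi(x)=1-\sin(x)/x$. Hence $|\varphi(x)|\ge\min(|x|,1)/C$, and
$$|(1/\varphi)^{(k)}(x)|\le C\min(|x|,1)^{-k-1}\qquad(x\ne0,\ k\le2K).\tag{3}$$

**Definition 2 (Representation).** A *factor* is a function $\theta\mapsto\varphi(\langle u,\theta\rangle-x)$ with $\|u\|\le2$ and $x\in\mathbb R$. A function has an *$(r,\lambda)$-representation* on $X'\subset X$ if it agrees on $X'$ with a linear combination of products of at most $r$ factors, whose coefficients have total modulus at most $\lambda$.

A product of at most $2K$ factors is the Fourier transform of a complex measure of total variation at most $4^K$, supported in the ball of radius $4K$. So if $f$ has a $(2K,\lambda)$-representation on $X$, then
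$$\Big|\int f\,d(G-G')\Big|\le4^K\lambda\,D(G,G').\tag{4}$$

Call a smooth complex function *regular* if its partial derivatives of each order $0\le k\le2K$ are bounded by $C\delta^{-k}$. A product of a bounded number of regular functions is regular.

**Lemma 2 (Cost of the levels).** *If $F$ is regular on $\mathbb R^{q+1}$, then $F\circ\mu$ has an $(r-1,CA^{(r-1)/2})$-representation on any $r\ge1$ points of $X$.*

*Proof.* Put $x=\sqrt{m/M}\,\mu$. Averaging over the interval that defines $\mu_l$ shows that $x_l=\langle u_l,\theta\rangle$ on $X$, with $\|u_l\|\le1$. As a function of $x$, the derivatives of $F$ of order at most $r-1$ are bounded by $CA^{(r-1)/2}$. Apply Lemma 4 of Section A.4. ∎

Fix a smooth real function $\chi$ equal to $0$ on $[-1/2,1/2]$ and to $1$ outside $(-1,1)$.

**Lemma 3 (Cost of a date).** *For each cell $E$ and each $j\in W$, there are factors $\phi_E,\phi_j$ and regular functions $F_E,F_j$ such that, on $X$,*
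$$\mathbf 1\{E\in\omega(\theta)\}=\sqrt B\,\phi_E(\theta)F_E(\mu(\theta)),\qquad \mathbf 1\{j\in T(\theta)\}=\delta^{-1}\phi_j(\theta)F_j(\mu(\theta)).$$
*Each of the two factors vanishes at the points of $X$ where the corresponding indicator does.*

*Proof.* For $0<s\le1/\delta$, let $\psi_s(x)=s\delta\,\chi(x/\delta)/\varphi(sx)$, with $\psi_s(0)=0$. By (3), the $k$th derivative of $s\delta/\varphi(sx)$ on $|x|\ge\delta/2$ is at most $Cs\delta\, s^k(s\delta)^{-k-1}=C\delta^{-k}$. So $\psi_s$ is regular, and $\varphi(sx)\psi_s(x)=s\delta$ for $|x|\ge\delta$.

Let $E\subset Z_l$. On each side of $E$, the interval that reaches the next cell or the boundary has length at least $\bar t/M$, and the curves of $X$ are constant on it. Let $J_E(\theta)$ be the right average minus the left average. It equals $\nabla_l\mu(\theta)$ if $E\in\omega(\theta)$, and zero otherwise.

Take $s=1/(\delta\sqrt{MB})$. Then $s^2\le\bar t/M$, so the linear form $sJ_E$ has norm at most $\sqrt2$. The choices $\phi_E=\varphi(sJ_E)$ and $F_E(\mu)=\sqrt M\,\psi_s(\nabla_l\mu)$ give the first identity.

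For $j\in Z_l$, take $\phi_j(\theta)=\varphi(\theta_{j+1}-\theta_j)$ and $F_j(\mu)=\psi_1(\nabla_l\mu)$. ∎

### A.2. Representation of a pattern

We first record an inequality. For an integer $N\ge1$, the decrements of $b\mapsto\lfloor N/2^b\rfloor$ equal $\lceil\lfloor N/2^b\rfloor/2\rceil$ and are nonincreasing. So this sequence is convex. Since $A\geq1$, taking logarithms gives
$$A^{\lfloor N/2^b\rfloor-1}B^b\le\max\big(A^{N-1},B^{\lfloor\log_2N\rfloor}\big)=:\Lambda_N\qquad(0\le b\le\lfloor\log_2N\rfloor).\tag{5}$$

**Proposition 3 (Cost of a pattern).** *Let $X'\subset X$ have at most $N$ points, where $1\le N\le2K$. Let $\omega_0$ be the pattern of a curve of $X$, and let $F$ be regular. Then $\mathbf 1\{\omega(\theta)=\omega_0\}F(\mu(\theta))$ has an $(N-1,C\sqrt{\Lambda_N})$-representation on $X'$.*

*Proof.* Let $I$ index the zones that contain a cell of $\omega_0$. The function
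$$F_I(\mu)=\prod_{l\in I}\chi(\nabla_l\mu/\delta)\prod_{l\notin I}\big(1-\chi(\nabla_l\mu/\delta)\big)$$
is regular. On $X$, $F_I\circ\mu$ is the indicator that the curve breaks exactly in the zones of $I$. The patterns of such curves belong to the product $\Omega=\prod_{l\in I}\{\text{cells of }Z_l\}$.

A *partial pattern* $S$ chooses one cell in each of some zones of $I$. Put $X'_S=\{\theta\in X':S\subset\omega(\theta)\}$, and call $S$ *light* if $|X'_S|\le N2^{-|S|}$. For a fixed set of $b$ zones the sets $X'_S$ are disjoint, so fewer than $2^b$ of these partial patterns fail to be light.

By Lemma 5 of Section A.4, the indicator of $\omega_0$ on $\Omega$ can be written $\sum_{S\text{ light}}a_S\mathbf 1\{S\subset\omega\}$. We may take $\sum_S|a_S|\le C$, because up to relabeling there are only boundedly many choices of $\Omega$, $\omega_0$ and the light family. Therefore, on $X'$,
$$\mathbf 1\{\omega(\theta)=\omega_0\}F(\mu(\theta))=\sum_{S\text{ light}}a_S\,\mathbf 1\{S\subset\omega(\theta)\}\,(F_IF)(\mu(\theta)).$$

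Discard the terms with $X'_S=\emptyset$. For a remaining term, put $b=|S|$ and $r=|X'_S|$, so that $1\le r\le\lfloor N/2^b\rfloor$. By Lemma 3, this term equals
$$a_SB^{b/2}\Big(\prod_{E\in S}\phi_E(\theta)\Big)F_S(\mu(\theta)),\qquad F_S=F_IF\prod_{E\in S}F_E,$$
and $F_S$ is regular. The product of the $\phi_E$ vanishes on $X'\setminus X'_S$. It is thus enough to represent $F_S\circ\mu$ on the $r$ points of $X'_S$, which Lemma 2 does.

The resulting products have at most $b+r-1\le2^br-1\le N-1$ factors. The coefficients have total modulus at most $C(B^bA^{r-1})^{1/2}$, and (5) concludes. ∎

### A.3. Proof of Theorem 1

Let $\eta$ be an atom of one law that has no partner in the other. Choose a regular $F$ with values in $[0,1]$, equal to $1$ at $\mu(\eta)$ and vanishing when $\|\mu-\mu(\eta)\|_\infty\ge\delta/2$. Put
$$g(\theta)=\mathbf 1\{\omega(\theta)=\omega(\eta)\}F(\mu(\theta)),\qquad g_j(\theta)=g(\theta)\mathbf 1\{j\in T(\theta)\},$$
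where $j$ ranges over the elements of the cells of $\omega(\eta)$.

**Step 1: each of these functions has a $(2K,C\sqrt\Lambda)$-representation on $X$.** For $g$, apply Proposition 3 with $N=2K$. Since $B\le\delta^{-2}$, we have $\Lambda_{2K}=\max(A^{2K-1},B^{\kappa+1})\le\Lambda$.

Let $X_j=\{\theta\in X:j\in T(\theta)\}$, and suppose first that $|X_j|\le K$. Lemma 3 gives
$$g_j(\theta)=\delta^{-1}\phi_j(\theta)\,\big[\mathbf 1\{\omega(\theta)=\omega(\eta)\}(FF_j)(\mu(\theta))\big].$$
The factor $\phi_j$ vanishes on $X\setminus X_j$, so the bracket needs to be represented only on $X_j$. Proposition 3 with $N=K$ gives the claim, because $\delta^{-2}\Lambda_K\le\Lambda$.

Suppose now that $|X_j|>K$, and let $E$ be the cell of $j$. The sets $X_{j'}$, $j'\in E$, are disjoint, so $|X_{j'}|<K$ for $j'\ne j$. The identity $g_j=g-\sum_{j'\in E\setminus\{j\}}g_{j'}$ reduces this case to the previous ones.

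**Step 2: one of these functions has integrals under $G$ and $G'$ that differ by at least $c/(2K)$.** By Lemma 1(1), a curve $\theta\in X$ with $g(\theta)>0$ and $T(\theta)=T(\eta)$ is a partner of $\eta$. Also, the integral of $g$ under the law that contains $\eta$ is at least $c$.

If $t=0$, Lemma 1(3) shows that $g$ vanishes on the atoms of the other law, and we are done.

Let $t\ge1$. We may assume $|\int g\,d(G-G')|<c/2$, so that both integrals exceed $c/2$. By Lemma 1(2), exactly one atom $\theta$ of $G$ has $g(\theta)>0$. We claim that some atom $\theta'$ of $G'$ satisfies
$$g(\theta')\,G'(\{\theta'\})\ge\frac c{2K}\qquad\text{and}\qquad T(\theta')\ne T(\theta).$$
If $\eta$ is an atom of $G'$, take $\theta'=\eta$. Otherwise $\eta=\theta$, and we take the atom that contributes most to $\int g\,dG'$. In both cases, equal segmentations would give $\eta$ a partner in the other law.

The curves $\theta$ and $\theta'$ have the same pattern, hence the same number of breakpoints. So there is $j\in T(\theta')\setminus T(\theta)$. Then $\int g_j\,dG=0$ and $\int g_j\,dG'\ge c/(2K)$.

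The two steps and (4) give $D(G,G')\ge1/(C\sqrt\Lambda)$. The characteristic function of $P_G$ is that of $G$ multiplied by $e^{-\|u\|^2/2}$. Hence $D(G,G')\le2e^{8K^2}\,\mathrm{TV}(P_G,P_{G'})$, which proves the second bound. ∎

### A.4. Tools and details

The first lemma is Newton interpolation with $\varphi$ in place of the identity. This replacement makes the bound independent of the diameter of the set of points.

**Lemma 4 (Interpolation).** *Let $p\le M+1$ and $1\le r\le2K$. Let $F:\mathbb R^p\to\mathbb C$ be smooth, with all partial derivatives of orders $0,\dots,r-1$ bounded by $1$. On any $r$ points, $F$ agrees with a linear combination of products of at most $r-1$ functions $x\mapsto\varphi(x_l-a)$, $a\in\mathbb R$, whose coefficients have total modulus at most $C$.*

*Proof.* For $r=1$, use a constant. For $r\ge2$, let $a\in\mathbb R^p$ be one of the points and put
$$H_l(x)=F(x_1,\dots,x_l,a_{l+1},\dots,a_p)-F(x_1,\dots,x_{l-1},a_l,\dots,a_p).$$
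With $F_l(x)=H_l(x)/\varphi(x_l-a_l)$, we have
$$F(x)=F(a)+\sum_{l=1}^p\varphi(x_l-a_l)F_l(x).\tag{6}$$

Each $F_l$ extends to a smooth function whose derivatives of order at most $r-2$ are bounded by $C$. Where $|x_l-a_l|\ge1$, this follows from (3). Where $y=x_l-a_l$ satisfies $|y|\le1$, it follows from
$$F_l(x)=\frac y{\varphi(y)}\int_0^1\partial_lF(x_1,\dots,x_{l-1},a_l+sy,a_{l+1},\dots,a_p)\,ds$$
and the smoothness of $y/\varphi(y)$.

By induction, replace each $F_l$ in (6) by an interpolant on the other $r-1$ points. The equality is preserved at those points, and also at $a$ because $\varphi(0)=0$. ∎

The second lemma rests on a known counting fact: a nonzero $b$-way table with zero line sums has at least $2^b$ nonzero entries. Related arguments give the logarithmic degrees in Chen and Moitra (2019) and Gandikota, Mazumdar and Pal (2021).

**Lemma 5 (Spanning by cylinders).** *Let $\Omega$ be a finite product of finite sets. A cylinder is a subset obtained by fixing some coordinates. Let $\mathcal L$ be a family of cylinders such that, for every set of $b\ge0$ coordinates, fewer than $2^b$ of the cylinders that fix these coordinates are missing from $\mathcal L$. Then the indicators of the members of $\mathcal L$ span $\mathbb R^\Omega$.*

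*Proof.* Suppose that $\nu\neq0$ is orthogonal to these indicators. Choose a minimal set of coordinates on which the marginal of $\nu$ is nonzero, and let $b$ be its size. By minimality, this marginal sums to zero along each of its coordinates.

Such a table has at least $2^b$ nonzero entries. This is clear for $b=0$. For $b\ge1$, the slices obtained by fixing the last coordinate sum to zero, so at least two are nonzero, and induction applies to each.

One of these entries is the sum of $\nu$ over a member of $\mathcal L$, a contradiction. ∎

## Appendix B. Upper bounds

### B.1. Proof of Proposition 1

Write $U=U(G)$ and $x=n\zeta^2/16$, and note that $h\ge m/5$. Fix $j$. The average indexed by $r$ in the definition of $S_j$ equals
$$\frac1r\sum_{v=1}^r\sum_kb_{kj}\,(\theta^k_{j+v}-\theta^k_{j+1-v})+\xi_{jr},\qquad b_{kj}=\frac1n\sum_{i=1}^n\mathbf 1\{z_i=k\}\sigma_{ij}.\tag{7}$$
The signs $\sigma_{ij}$ do not use the coordinates $j-h+1,\dots,j+h$. Given the labels and these signs, $\xi_{jr}$ is therefore $\mathcal N(0,2/(nr))$. Each of its tails beyond $\zeta/2$ has probability at most $e^{-rx}$.

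*Suppose that $j\in U$.* A cluster $k$ contributes to the double sum in (7) only if it has a breakpoint $j'$ with $|j'-j|<h$. Let $J_k$ be the jump at $j'$. Since $m\ge3h$,
$$\theta^k_{j+v}-\theta^k_{j+1-v}=J_k\mathbf 1\{|j'-j|<v\}\qquad(1\le v\le2h).$$
In this cluster, $\sigma_{ij}$ is thus the sign of a $\mathcal N(hJ_k,2h)$ variable. With $\Phi$ the standard normal distribution function,
$$\operatorname{sign}(J_k)\,\mathbb Eb_{kj}\ge c\big(2\Phi(1/\sqrt{10A})-1\big)\ge\frac c{5\sqrt A}=\frac{2\zeta}\delta .$$
By Hoeffding's inequality, outside an event of probability at most $Ke^{-8x}$, all these clusters satisfy $b_{kj}J_k\ge\zeta$. One of them has $j'=j$, so the first term of (7) is at least $\zeta$ for every $r$. Hence
$$\mathbb P(j\notin\widehat U)\le Ke^{-8x}+\sum_{r\ge1}e^{-rx}.$$

*Suppose that $j\notin U$.* For $r=\min(h,\operatorname{dist}(j,U))$, the first term of (7) vanishes. Hence $\mathbb P(j\in\widehat U)\le e^{-rx}$.

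At most $2KL$ indices lie at any given distance from $U$. Summing over $j$ gives
$$\mathbb P(\widehat U\ne U)\le KL\Big(Ke^{-8x}+3\sum_{r\ge1}e^{-rx}\Big)+de^{-mx/5}.$$
The condition $n\ge CN_0$ gives $x\ge C'(1+\log(d/m)/m)$, where $C'\ge5$ is as large as we wish. The last term is then at most $me^{-C'm/5}$. The total is at most $1/8$ for $C'$ large enough. ∎

### B.2. Proof of Theorem 2

The space $V=\{\theta:T(\theta)\subset U(G)\}$ is deterministic and has dimension at most $KL+1$. Let $\xi$ be the value of (2) at $G'=G$, with $V$ in place of $\widehat V$. Let $\tilde\varepsilon_i$ be the orthogonal projection of $\varepsilon_i$ on $V$. For $u\in V$,
$$e^{\mathrm i\langle u,Y_i\rangle}=\sum_ke^{\mathrm i\langle u,\theta^k\rangle}\sum_{r\ge0}\frac{\mathrm i^r}{r!}\big\langle u^{\otimes r},\mathbf 1\{z_i=k\}\tilde\varepsilon_i^{\otimes r}\big\rangle .$$
Average over $i$, subtract the expectation, and apply the Cauchy–Schwarz inequality to each tensor. This gives
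$$\mathbb E\xi\le\frac{Ke^{8K^2}}{\sqrt n}\sum_{r\ge0}\frac{(4K)^r}{r!}\big(\mathbb E\|\tilde\varepsilon_1\|^{2r}\big)^{1/2}\le\frac C{\sqrt n},$$
because $\mathbb E\|\tilde\varepsilon_1\|^{2r}\le(KL+1+2r)^r$.

By Markov's inequality and Proposition 1, with probability at least $3/4$ we have both $\xi\le C/\sqrt n$ and $\widehat V=V$. On this event, $G$ is a candidate in the minimization of (2). Both $G$ and $\widehat G$ are supported in $V$, so the supremum defining $D(G,\widehat G)$ may be restricted to $V$. Consequently
$$D(G,\widehat G)\le2\xi+n^{-1/2}\le C/\sqrt n .$$
When $n/\Lambda$ exceeds a large enough constant, Theorem 1 shows that the two laws are matched. ∎

### B.3. Proof of Proposition 2

We use the standard bracketing argument (see Wong and Shen, 1995). Write $p_{G'}$ for the density of $P_{G'}$, and let $0<\epsilon<1/2$.

For a candidate $G'$, round the weights up to multiples of $\epsilon$, and round the levels to multiples of $\epsilon/\sqrt d$. This gives weights $\bar\pi_k$ and curves $\bar\theta^k$ with $\|\theta^k-\bar\theta^k\|\le\epsilon$. Then $\|y-\theta^k\|^2\ge(1-\epsilon)\|y-\bar\theta^k\|^2-\epsilon$ for all $y$, so
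$$p_{G'}(y)\le\bar p(y):=(2\pi)^{-d/2}e^{\epsilon/2}\sum_k\bar\pi_ke^{-(1-\epsilon)\|y-\bar\theta^k\|^2/2}.$$
For $\epsilon=1/(Cdn^2)$, we have
$$\int\bar p\le(1+K\epsilon)e^{\epsilon/2}(1-\epsilon)^{-d/2}\le1+n^{-2}.$$
Counting breakpoints, levels and weights shows that there are at most $(ndM_0)^C$ such envelopes.

If $\bar p$ is the envelope of a law $G'$ that is not matched with $G$, Theorem 1 gives
$$\int\sqrt{\bar p\,p_G}\le\int\sqrt{p_{G'}p_G}+\Big(\int(\bar p-p_{G'})\Big)^{1/2}\le1-\frac{\mathrm{TV}(P_G,P_{G'})^2}2+\frac1n\le1-\frac1{C\Lambda}+\frac1n .$$
By Markov's inequality applied to its square root, the product $\prod_i\bar p(Y_i)/p_G(Y_i)$ is at least $1$ with probability at most $e^{1-n/(C\Lambda)}$. If $\widetilde G$ is not matched with $G$, this event occurs for the envelope of $\widetilde G$. A union bound concludes. ∎

## Appendix C. Lower bounds

### C.1. Even and odd mixtures

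Given vectors $\theta_0,v_1,\dots,v_r$ in $\mathbb R^d$, let $G_+$ be the law of $\theta_0+\sum_sx_sv_s$ when $x$ is uniform on the points of $\{0,1\}^r$ with even sum. Define $G_-$ in the same way with odd sums. Every atom has weight at least $2^{1-r}$. This is the usual moment matching by finite differences, here with steps of different lengths.

**Lemma 6.** *Let $1\le r\le2K-1$ and $0<\|v_s\|\le3$ for all $s$. If a test based on $n$ curves is correct with probability at least $3/4$ under both $G_+$ and $G_-$, then $n\ge C^{-1}\prod_s\|v_s\|^{-2}$.*

*Proof.* Write $v(x)=\sum_sx_sv_s$ and $|x|=\sum_s x_s$, and let $p_x$ be the density of $\mathcal N(\theta_0+v(x),I_d)$. We have $p_{G_+}\ge2^{1-r}p_0$ and $\int p_xp_y/p_0=e^{\langle v(x),v(y)\rangle}$. Hence
$$\chi^2(P_{G_-}\|P_{G_+})\le2^{1-r}\sum_{x,y\in\{0,1\}^r}(-1)^{|x|+|y|}e^{\langle v(x),v(y)\rangle}.$$

The sum is the integral over $[0,1]^{2r}$ of $\partial_{x_1}\cdots\partial_{x_r}\partial_{y_1}\cdots\partial_{y_r}e^{\langle v(x),v(y)\rangle}$. The integrand is a derivative of $(u,u')\mapsto e^{\langle u,u'\rangle}$ in the $2r$ directions $(v_s,0)$ and $(0,v_s)$, taken at a point where $\|u\|,\|u'\|\le3r$. Thus $\chi^2\le C\prod_s\|v_s\|^2$.

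The test forces the laws of the two samples to be at total variation distance at least $1/2$. So $(1+\chi^2)^n-1\ge1$, and $n\ge\log(2)/\chi^2$. ∎

### C.2. Proof of Theorem 3

Only the lower bounds remain. Let $f_j\in\mathbb R^d$ equal $\delta$ on $\{1,\dots,j\}$ and $0$ afterwards. In all the constructions below, jumps are nonzero integer multiples of $\delta$, and weights are at least $4^{1-K}\ge c$. Assumption (A.1) holds because $L\ge\kappa+1\ge2$ and $d\ge(2L+1)m$.

**(a) One date.** Take $\theta_0=f_m$ and $v_1=f_{m+1}-f_m$. Each law has one atom, and $U(G_+)\ne U(G_-)$. Lemma 6 gives $n\ge\delta^{-2}/C$ for both targets.

This covers the bounds claimed in (b), (c) and (d) when $A=1$, and the bound in (e) when $B=1$. We therefore assume $m\delta^2\le1$ in (b)–(d), and $\bar t\delta^2\le1$ in (e).

**(b) Opposite jumps.** Take $\theta_0=-f_m$, $v_1=f_m+f_{m+1}$ and $v_2=f_m-f_{m+1}$. Then $G_+$ is uniform on $\pm f_m$ and $G_-$ is uniform on $\pm f_{m+1}$. Both lie in $\mathcal G_m\subset\mathcal G_t$, and their lists of dates differ. Since $\|v_1\|^2\le5m\delta^2$, we get $n\ge A\delta^{-2}/C$ for both targets.

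**(c) Presence of a break.** Take $r=2K-1$, $\theta_0=(2K-1)f_m$ and $v_s=f_{2m}-f_m$ for all $s$. The curves are
$$(2K-1-k)f_m+kf_{2m},\qquad0\le k\le2K-1,$$
with $k$ even for $G_+$ and odd for $G_-$. Each law has $K$ atoms, which differ pairwise by at least $\delta$ on $\{m+1,\dots,2m\}$. The segmentation $\{m\}$ occurs only in $G_+$. Hence $n^\star_{\mathbf T}\ge A^{2K-1}/C$.

**(d) Adjacent dates.** Take $r=K$, $\theta_0=f_{2m}$, $v_1=f_{2m+1}-f_{2m}$ and $v_2=\dots=v_K=f_m$. The curves are
$$kf_m+f_{2m+y},\qquad0\le k\le K-1,\quad y\in\{0,1\},$$
divided between the two laws by the parity of $k+y$. Each law has one atom for each $k$, and these atoms differ pairwise by at least $\delta$ on $\{1,\dots,m\}$. The segmentation $\{2m\}$ occurs only in $G_+$. Hence $n^\star_{\mathbf T}\ge A^{K-1}\delta^{-2}/C$.

**(e) Combinations of dates.** Take $r=\kappa+1$ and $j_s=(2s-1)m$. Let $t_1=1$ and $t_s=\bar t$ for $s\ge2$, and put
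$$\theta_0=\sum_{s=1}^rf_{j_s},\qquad v_s=f_{j_s+t_s}-f_{j_s}.$$
The curve indexed by $x$ has breakpoints $j_s+x_st_s$, so $\mathbf T(G_+)$ and $\mathbf T(G_-)$ are disjoint. Each law has $2^\kappa\le K$ atoms.

Two distinct indices of the same parity differ in some coordinate $s\ge2$. The $v_s$ have disjoint supports, so the two curves differ by $\delta$ at $\bar t$ points or more, and (A.4) holds. Hence $n^\star_{\mathbf T}\ge B^\kappa\delta^{-2}/C$.

**(f) Search along the time axis.** Let $H=\lfloor d/m\rfloor-2\ge3$. For $1\le l\le H$, let $G_l$ be uniform on $\pm(f_{(l+1)m}-f_{lm})$. These laws lie in $\mathcal G_m$ and have distinct lists of dates. With $Q=\mathcal N(0,I_d)$,
$$\mathrm{KL}(P_{G_l}\|Q)\le\log\big(1+\chi^2(P_{G_l}\|Q)\big)=\log\cosh(m\delta^2)\le\frac{m\delta^2}A .$$
Fano's inequality gives $nm\delta^2/A\ge\frac34\log H-\log2\ge\frac1{10}\log H$. Since $d/m<H+3\le H^2$, both targets require
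$$n\ge\frac{A\log(d/m)}{20\,m\delta^2}.$$

Cases (a), (b) and (f) give the lower bound $N_0/C$ for both targets. Cases (c), (d) and (e) give $\Lambda/C$ for $\mathbf T(G)$. Within each case, the competing laws have the same number of atoms and the same unordered list of numbers of breakpoints. This proves the last assertion of the theorem. ∎

### C.3. Proof of Corollary 1

Here $\log(d/m)$ is bounded, so $N_0\le CA\delta^{-2}\le C\Lambda$. If $t=m$, then $B=A$, and $\kappa\le K-1$ gives $B^\kappa\le A^{K-1}$. If $t=0$, then $B=\delta^{-2}$, and (5) with $N=2K$ and $b=1$ gives
$$A^{K-1}\delta^{-2}\le\max\big(A^{2K-1},\delta^{-2(\kappa+1)}\big).$$
In both cases, substitute $A\asymp\max(1,1/(d\delta^2))$ in Theorem 3. ∎
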